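\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Finite-Dimensional Filters for Online Learning of Analytic Nonlinear Models under Non-smooth Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a model that is linear in its parameters, the Kalman filter carries the whole least-squares cost in a state of fixed dimension. This paper shows that the same is possible, up to an arbitrarily small relative error, for every real-analytic model on compact input and parameter boxes, such as a $\tanh$ network of any depth. We construct a deterministic filter whose dimension is polylogarithmic in $1/\eps$ and independent of the number $N$ of samples. It returns fake measurements that reproduce the cost within a factor $1\pm\eps$ at every parameter value and every time, for all data and all forgetting factors. Minimizing with a nonnegative regularizer, such as an $\ell_0$ or $\ell_1$ penalty, then matches batch training within a factor $(1+\eps)/(1-\eps)$. For scalar outputs generated by the model with sub-Gaussian noise, a second fixed-memory filter has, with high probability and under arbitrary feedback, cumulative squared prediction error $O(\log N\log\log N)$, and never uses a model with a larger penalty than the true one. Three examples show that this rate is optimal under that requirement, that polylogarithmically many fake measurements can be necessary, and that the first result fails for $C^\infty$ models. The results concern memory and accuracy in exact arithmetic: the constants are not explicit, and the filters solve global nonconvex problems of fixed size.
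\end{abstract}

\section{Introduction}
Adaptive controllers update a parametric model from a data stream that they cannot store. When the model is linear in its parameters, nothing is lost: the least-squares cost is quadratic and the Kalman filter propagates it exactly~\cite{HRW}. Any penalty can be added to this cost, and the batch estimate is recovered whatever the data are.

For nonlinear models, the extended Kalman filter (EKF) linearizes each measurement at the current estimate, and it may diverge~\cite{Ljung}. Frascati and Bemporad~\cite{FB} combine the EKF with the alternating direction method of multipliers, entering non-smooth regularizers through fake measurements. They prove $O(\sqrt N)$ regret for linear models and convex regularizers. Their experiments go further: one pass over the data trains $\tanh$ networks about as well as batch solvers, and a forgetting factor tracks a changing system under an $\ell_0$ penalty. These experiments raise a basic question. Can \emph{any} recursion of fixed dimension be guaranteed to match regularized batch training of a nonlinear model?

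The standard constructions do not answer it. Exact finite-dimensional nonlinear filters often do not exist~\cite{CM}. Moving horizon estimation keeps a window of data and relies on an approximate arrival cost for the rest~\cite{RRM}. A polynomial expansion of the model has an absolute error, which hides whatever the data say where the cost is small. For analytic models, finitely many experiments suffice for identification~\cite{Sontag,GT}, but a filter does not choose its data. Sensitivity sampling~\cite{LS}, recently studied for nonlinear models in~\cite{RR}, replaces a given dataset with a small weighted one. However, each new compression adds an error, and the merge-and-reduce scheme that controls this accumulation~\cite{HM} needs memory growing as a power of $\log N$. Recursive predictors that need no excitation are known for linear models~\cite{LW} and, under convexity- or monotonicity-type conditions, for nonlinear ones~\cite{ZZ,LZLG,ZWZ}.

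The main contribution of this paper is a positive answer for all real-analytic models on compact boxes. We construct a deterministic filter of fixed dimension whose relative error on the cost never accumulates. Its key step divides old measurements, in the sense of Weierstrass, by a much heavier fake measurement extracted from recent data. The quotients can be discarded, and the remainders form a strictly simpler filtering problem. For well-specified noisy data, we also give a fixed-memory filter whose regret grows at the optimal rate among estimators that never exceed the penalty of the true model.

Section~\ref{sec:cost} states the problem and Section~\ref{sec:filter} presents the filter. Regret is studied in Section~\ref{sec:regret}. Section~\ref{sec:ex} gives lower bounds through three examples, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\subsection{Notation}
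We write $\norm{v}$ for the Euclidean norm and $\norm{v}_P^2=v^TPv$, and we set $0/0=0$. A function is \emph{analytic} on a compact set if it is real-analytic on a neighborhood of it. A set or map is \emph{tame} (globally subanalytic) if it is defined by a first-order formula over $\R$ built from polynomials and from analytic functions restricted to compact semialgebraic sets. We use two standard facts~\cite{DD,DM}. A solution of such a formula can be selected as a tame function of the parameters for which one exists. A tame map is analytic on each of finitely many cells that partition its domain.

\section{Recursive propagation of the least-squares cost}\label{sec:cost}
Let $Z\subset\R^{n_z}$ and $X\subset\R^{n_x}$ be compact boxes, and consider the model
\[
y=h(z;x),\qquad h:Z\times X\to\R^{n_y}\ \text{analytic}.
\]
This covers feedforward networks with $\tanh$, logistic or softplus activations, and autoregressive models built from them. Given data $(z_k,y_k)\in Z\times\R^{n_y}$, matrices $R_k\succ0$ and forgetting factors $\lambda_k\in(0,1]$, the cost of a parameter vector $x$ is
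\begin{equation}\label{eq:J}
J_0(x)=0,\qquad J_{k+1}(x)=\lambda_kJ_k(x)+\norm{y_k-h(z_k;x)}^2_{R_k^{-1}}.
\end{equation}
Batch training minimizes $J_k+g_k$, where $g_k:X\to[0,+\infty]$ collects priors, penalties and indicator functions of constraints. Changes of the system are handled by $\lambda_k$; we do not treat the random-walk parameter model that also appears in~\cite{FB}.

In~\cite{FB}, fake measurements represent the regularizer. Here they represent the data. A \emph{fake measurement} $(\tilde z,c,\tilde y)\in Z\times\R^{n_y}\times\R$ is a scalar observation $\tilde y$ of $c^Th(\tilde z;x)$, and $m$ of them define the cost
\begin{equation}\label{eq:Jhat}
\hat J(x)=\sum_{j=1}^m\big(\tilde y_j-c_j^Th(\tilde z_j;x)\big)^2 .
\end{equation}

\section{Filtering under non-smooth regularization}\label{sec:filter}
\begin{theorem}\label{thm:main}
Let $h$ be analytic on the compact box $Z\times X$. There are constants $C,\kappa$, depending only on $h,Z,X$, with the following property. For each $\eps\in(0,\frac12]$ there are $m\le C\log^\kappa(1/\eps)$, a state $s_0\in\R^m$ and tame maps $\Phi,\Psi$ such that the filter
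\[
s_{k+1}=\Phi(s_k,z_k,y_k,R_k,\lambda_k)
\]
returns $m$ fake measurements $\Psi(s_k)$ whose cost $\hat J_k$ satisfies
\begin{equation}\label{eq:main}
(1-\eps)J_k(x)\le\hat J_k(x)\le(1+\eps)J_k(x)
\end{equation}
for all $x\in X$, all $k\ge0$, and all sequences $(z_k,y_k,R_k,\lambda_k)$.
\end{theorem}
\pf See Appendix~\ref{app:main}.\eop

The filter is a time-invariant, piecewise analytic dynamical system. Since~\eqref{eq:main} holds for every sequence, it also holds in closed loop. The state does not depend on the regularizer, which can be chosen or retuned after the data are gone.

\begin{corollary}
Let $g_k:X\to[0,+\infty]$ be lower semicontinuous and not identically $+\infty$, and let $\hat x_k$ minimize $\hat J_k+g_k$. Then, for all $k$ and all $u\in X$,
\begin{align*}
J_k(\hat x_k)+g_k(\hat x_k)&\le\frac{1+\eps}{1-\eps}\big(J_k(u)+g_k(u)\big),\\
\sum_{i<k}\Big(\prod_{i<j<k}\lambda_j\Big)\norm{h(z_i;\hat x_k)-h(z_i;u)}^2_{R_i^{-1}}&\le8\big(J_k(u)+g_k(u)\big).
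\end{align*}
\end{corollary}
\pf As $g_k\ge0$, \eqref{eq:main} remains true when $g_k$ is added to $J_k$ and $\hat J_k$. This gives the first bound. The sum in the second is at most $2J_k(\hat x_k)+2J_k(u)$.\eop

Neither bound has an additive error. For example, if $g_k$ encodes constraints and some feasible parameter fits the data exactly, then so does $\hat x_k$, however long ago the informative samples arrived.

\subsection{Construction of the filter}
The construction is recursive, so we enlarge the problem. A \emph{family} is an analytic map $F:T\times X\to\R^q$, where $T$ and $X\subset\R^n$ are now any compact semialgebraic sets. Its \emph{members} are the functions $w=cF(t,\cdot)$ with $c\in\R$ and $t\in T$, stored as pairs $(c,t)$. A finite union of families is a family. Linear combinations of a fixed number of members also form a family, obtained by including the normalized coefficients in $t$.

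Each component $F_j$ is assigned an \emph{order} $r_j\in\{0,\dots,n\}$ such that it is an analytic function of $t$ and $x_1,\dots,x_{r_j}$ only. The \emph{type} of the family is $(N_n,\dots,N_0)$, where $N_r$ counts the components of order $r$. Types are compared lexicographically, which is a well-ordering.

\begin{lemma}\label{lem:div}
Let $q\ge1$. Then $X$ is a finite union of compact semialgebraic sets $X'$, on each of which the following holds. There are a size $\nu(cF(t,\cdot))=|c|\nu(t)\ge0$, a constant $C_0\ge1$, finitely many matrices $L_\chi(x)$, and families $\cF_\chi$ that have smaller type after a linear change of coordinates. Each member $G$ with $\nu(G)>0$ has an index $\chi=\chi(G)$ such that every member $w$ can be written on $X'$ as
\begin{equation}\label{eq:div}
w=Q\,G+L_\chi w',\qquad |Q|\le C_0\,\nu(w)/\nu(G),
\end{equation}
where $Q$ is a scalar function and $w'$ is a member of $\cF_\chi$. For each $\eta\in(0,\frac12]$ there is a fixed vector $\phi(x)$ of $O(\log^n(1/\eta))$ polynomials such that
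\[
|Q-\beta^T\phi|\le\eta\,\nu(w)/\nu(G)
\]
for a constant vector $\beta$ depending on $w$ and $G$. Members with $\nu(w)=0$ can also be divided by $G=0$, with $Q=0$, $\beta=0$ and a fixed index $\chi(0)$. All these assignments are tame.
\end{lemma}
\pf See Appendix~\ref{app:div}.\eop

The vectors $\beta$ must be carried along with the remainders. We therefore define an \emph{item} as a pair $(b,w)$ of a vector $b\in\R^l$ and a member $w$. For a finite list $\cL$ of items and $\xi=(a,v,x)\in\R^l\times\R^q\times X$, define $e_\cL,d_\cL\ge0$ by
\[
e_\cL(\xi)^2=\sum_i\big(a^Tb_i+v^Tw_i(x)\big)^2,\qquad
d_\cL(\xi)^2=\sum_i\big[(a^Tb_i)^2+(v^Tw_i(x))^2\big].
\]
A \emph{filter of accuracy $\eps$} is a tame recursion that reads items one at a time, together with a tame function $\hat e\ge0$ of its state and of $\xi$, such that $|\hat e-e_\cL|\le\eps d_\cL$ after any list $\cL$ has been read.

Fix a set $X'$ from Lemma~\ref{lem:div}. The \emph{mass} of a list is $\mu(\cL)=\sum_i\nu(w_i)^2$. We show in Appendix~\ref{app:main} that, for a constant $S\ge1$, every list has a \emph{pivot}, that is, a member $G$ with
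\begin{equation}\label{eq:pivot}
\nu(G)^2=\mu(\cL)/S,\qquad |v^TG(x)|\le d_\cL(\xi)\quad\text{for all $\xi$ with $x\in X'$}.
\end{equation}
If the mass is zero we take $G=0$. Division by $G$ maps an item $(b,w)$ to $((b,\beta),w')$, and we associate with $\xi$ the point
\[
\xi'=\big((a,\ \phi(x)\,v^TG(x)),\ L_\chi(x)^Tv,\ x\big).
\]

Algorithm~\ref{alg:1} builds a filter for $F$ on $X'$ from filters for the simpler families $\cF_\chi$. It cuts the stream into phases of rapidly growing mass. The current phase is processed by a \emph{working filter}, the previous one is stored as a short block $\cB$ of fake items, and older phases survive only as remainders in \emph{archive filters}. The error made on a phase is bounded by the costs of that phase and of its neighbors. Each phase is thus charged a bounded number of times, which is why errors do not accumulate.

\begin{algorithm}[ht]
\caption{Filter for a family on $X'$ (the parameters $\theta,\eta,m_0$ are set in Appendix~\ref{app:main})}\label{alg:1}
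\begin{algorithmic}
\REQUIRE $\cB=\emptyset$, $G=0$, $\mu=0$; an empty working filter of accuracy $\eta$ for $\cF_{\chi(0)}$; an empty archive filter of accuracy $\theta$ for each $\cF_\chi$
\FOR{each new item $(b,w)$}
\STATE $\mu\gets\mu+\nu(w)^2$
\IF{$\mu\le\theta^{-2}\mu(\cB)$}
\STATE divide $w$ by $G$ and pass $((b,\beta),w')$ to the working filter
\ELSE
\STATE $\tilde e(\xi)\gets\big(\hat e_{\rm work}(\xi')^2+(a^Tb+v^Tw(x))^2\big)^{1/2}$
\STATE select a list $\cB^+$ of at most $m_0$ items with $\mu(\cB^+)=\mu$ and $|\tilde e-e_{\cB^+}|\le4\theta(d_{\cB^+}+d_\cB)$
\STATE $G\gets$ a pivot of $\cB^+$
\STATE for each $(b_i,w_i)\in\cB$, divide $w_i$ by $G$ and pass $(b_i,w_i')$ to archive $\chi(G)$
\STATE $\cB\gets\cB^+$, $\mu\gets0$; start an empty working filter for $\cF_{\chi(G)}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}
Each update applies the same map $\Phi$, so its complexity does not depend on $k$. We do not claim that it is cheap. Selecting $\cB^+$ is a nonconvex semi-infinite feasibility problem, and minimizing $\hat J_k+g_k$ is a global optimization problem, although both have fixed size. The constants $C$ and $\kappa$ come from compactness arguments and may be very large. Memory is counted in real numbers, and rounding is not analyzed.

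\section{Regret analysis}\label{sec:regret}
Under persistent noise and without forgetting, $J_k$ grows linearly, so~\eqref{eq:main} with a fixed $\eps$ does not force the prediction error to vanish. We now show that fixed memory is also enough to average the noise out. Let $n_y=1$, write $\Delta(z;x,u)=h(z;x)-h(z;u)$, and let $x^\star\in X$ generate the data. The estimate $x_k$ is chosen before $z_k$, and the regret is
\[
E(N)=\sum_{k=0}^{N-1}\Delta(z_k;x_k,x^\star)^2 .
\]

Algorithm~\ref{alg:2} stores at most $m$ fake measurements with tolerances, $(\tilde z_j,\tilde y_j,\tau_j)$, and uses the least penalized model compatible with them. It borrows from set-membership estimation~\cite{MV} and from the analysis of confidence sets in bandit problems~\cite{APS,RV}. Put $\delta=1/(6\sqrt{4m+1})$. At the start of each phase the algorithm computes:
\begin{itemize}
\item the set $\cC=\{x\in X:|h(\tilde z_j;x)-\tilde y_j|\le\tau_j\ \forall j\}$, clearing the stored list first if this set would be empty;
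\item a minimizer $\hat x$ of the regularizer $g$ on $\cC$, which defines $\bar\omega(z)=\max_{x\in\cC}|\Delta(z;x,\hat x)|$;
\item a maximal set $\cP\subset\cC$ in which any two distinct points $u,u'$ satisfy $|\Delta(z;u,u')|>\delta\bar\omega(z)$ for some $z\in Z$.
\end{itemize}
An input $z$ then has a width $\omega(z)=\max_{u\in\cP}|\Delta(z;u,\hat x)|$ and a profile $\pi(z)=(\Delta(z;u,\hat x)/\omega(z))_{u\in\cP}$. Inputs with similar profiles share a scalar least-squares filter, which we call a \emph{channel}. Channels are numbered $\ell=1,2,\dots$ over the whole run.

\begin{algorithm}[ht]
\caption{Fixed-memory learning from noisy data}\label{alg:2}
\begin{algorithmic}
\REQUIRE $m$, $\sigma$, $\alpha$, $g$; start a phase with an empty list
\FOR{$k=0,1,\dots$}
\STATE output $x_k=\hat x$ and receive $(z_k,y_k)$
\IF{$\omega(z_k)>1/(k+1)$}
\STATE take the first channel $(\bar z,A,B,\ell)$ with $\norm{\pi(z_k)-\pi(\bar z)}_\infty\le\delta$; if there is none, open one with $\bar z=z_k$, $A=B=0$
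\STATE $A\gets A+\omega(z_k)^2$,\quad $B\gets B+\omega(z_k)(y_k-h(z_k;\hat x))$
\IF{$A\ge\Gamma_\ell:=2\sigma^2\delta^{-2}\log(4\ell^2/\alpha)$}
\STATE store $\big(\bar z,\ h(\bar z;\hat x)+\omega(\bar z)B/A,\ 6\delta\omega(\bar z)\big)$
\STATE if $m+1$ are stored, delete one minimizing $\sup_{X\times X}f_j^2/(1+\sum_if_i^2)$, where $f_j=\Delta(\tilde z_j;\cdot,\cdot)/\tau_j$
\STATE delete all channels and start a new phase
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Suppose that:
\begin{enumerate}
\item[A1.] $h$ is scalar and analytic on the compact box $Z\times X$, and $g:X\to\R\cup\{+\infty\}$ is lower semicontinuous.
\item[A2.] $y_k=h(z_k;x^\star)+r_k$ with $x^\star\in X$, and $\mathbb E[e^{tr_k}\mid\mathcal G_k]\le e^{t^2\sigma^2/2}$ for all $t\in\R$ and a known $\sigma>0$. Here $(\mathcal G_k)$ is a filtration, and $z_k$ and all earlier data are $\mathcal G_k$-measurable.
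\item[A3.] $\alpha\in(0,\frac12]$ and $m\ge m_1$, where $m_1$ is a constant that depends only on $h,Z,X$.
\end{enumerate}
Then there is $K$, depending only on $h,Z,X,m$, such that Algorithm~\ref{alg:2} stores at most $K$ numbers and, within a phase, evaluates the model at most $K$ times per sample. With probability at least $1-\alpha$, for all $k\ge0$ and $N\ge3$,
\[
g(x_k)\le g(x^\star),\qquad E(N)\le K\log N\Big(1+\sigma^2\log\frac{\log N}{\alpha}\Big),
\]
and at most $K\log N$ phases occur in the first $N$ steps.
\end{theorem}
\pf See Appendix~\ref{app:regret}.\eop

No excitation or identifiability is required. For $g(x)=\norm{x}_0$, every model in use is at least as sparse as the true one. The theorem also bounds the regularized regret of~\cite{FB} when the comparator is $x^\star$ in place of the best parameter in hindsight.

\begin{corollary}
Under A1--A3, let $g(x^\star)<\infty$ and $F_k(x)=\frac12(y_k-h(z_k;x))^2+g(x)$. With probability at least $1-2\alpha$, the conclusions of Theorem~\ref{thm:regret} hold and $\sum_{k<N}(F_k(x_k)-F_k(x^\star))\le E(N)+\sigma^2\log(1/\alpha)$ for all $N$.
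\end{corollary}
\pf Put $D_k=\Delta(z_k;x_k,x^\star)$. When $g(x_k)\le g(x^\star)$ for all $k$, the sum is at most $\frac12E(N)-\sum r_kD_k$. Apply Ville's inequality to the supermartingale $\exp(-\sigma^{-2}\sum(r_kD_k+\frac12D_k^2))$.\eop

\section{Examples}\label{sec:ex}
\subsection{Online LASSO}
The factor $\log\log N$ is needed even for a scalar linear model and unlimited memory. The proof is a change of measure in the spirit of Farrell~\cite{Farrell}.

\begin{proposition}
Let $h(z;x)=x$, $X=[0,1]$, $g(x)=|x|$, and let the $r_k$ be independent $\mathcal N(0,1)$. There is $c>0$ such that, for all large $N$ and every estimator, some $x^\star$ gives probability less than $7/8$ to the event that $g(x_k)\le g(x^\star)$ for all $k<N$ and $E(N)\le c\log N\log\log N$.
\end{proposition}
\pf Put $H=\lfloor\frac12\log_2(N-1)\rfloor$, $b=(\frac12\log H)^{1/2}$ and $o=\lceil\log_2(16b^2)\rceil$. Suppose that, for every $x^\star$, with probability at least $7/8$ we have $x_k\le x^\star$ for all $k<N$ and $E(N)\le b^2H/16$. Taking running maxima preserves this event, so assume that $x_k$ is nondecreasing.

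Draw $j$ uniformly from $\{H+1,\dots,2H\}$ and, independently, $u$ uniformly from $[\frac12,1]$. Let $u'=u-b2^{-j/2}$, which lies in $[0,1]$ for large $N$. Let $\mathbb P$ and $\mathbb P'$ be the laws under which $x^\star=u$ and $x^\star=u'$, and let $\mathcal A=\{x_{2^{j-o}}\le u'<x_{2^j}\}$.

Under $\mathbb P$, each value of $j$ with $x_{2^j}\le u'$ contributes at least $b^2/2$ to $E(N)$ through the steps $2^{j-1}<k\le2^j$. Hence $\mathbb P(x_{2^j}\le u')\le\frac18+\frac18$. The Kullback--Leibler divergence between the two laws on the first $2^{j-o}$ samples is at most $1/32$, so Pinsker's inequality gives $\mathbb P(x_{2^{j-o}}>u')\le\frac18+\frac18$. Thus $\mathbb P(\mathcal A)\ge\frac12$.

For fixed $u'$ and a fixed nondecreasing sequence, $\mathcal A$ holds for at most $o$ values of $j$. The density of $u'$ given $j$ is at most $2$, so $\mathbb P'(\mathcal A)\le2o/H$. The divergence on the first $2^j$ samples is $b^2/2$. Data processing gives $\frac14\log H\ge\frac12\log\frac{H}{2o}-\log2$, which is false for large $N$.\eop

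\subsection{An analytic model}
A power of $\log(1/\eps)$ fake measurements can be necessary in Theorem~\ref{thm:main}, with an exponent that grows with the dimension. Let $P(t)=3/(5-4\cos t)=\sum_{l\in\mathbb Z}2^{-|l|}e^{\mathrm ilt}$ and
\[
h(z;x)=x_0\prod_{i=1}^n\sqrt{P(z_i-x_i)},\qquad x_0\in[0,1],\quad x_i,z_i\in[0,2\pi].
\]
Take $y_k=0$, and inputs on a fine uniform periodic grid with equal weights of sum one, so that $|J-x_0^2|\le\eps x_0^2$. A cost~\eqref{eq:Jhat} that satisfies~\eqref{eq:main} vanishes at $x_0=0$, so all $\tilde y_j$ are zero. At $x_0=1$ we have $|\hat J-1|\le3\eps$, and taking Fourier coefficients gives
\[
\Big|\sum_jc_j^2e^{\mathrm il^T\tilde z_j}-\mathbf 1_{l=0}\Big|\le3\eps\,2^{\norm{l}_1},\qquad l\in\mathbb Z^n .
\]
The matrix with entries $\sum_jc_j^2e^{\mathrm i(l-l')^T\tilde z_j}$, for $l,l'\in\{0,\dots,D-1\}^n$, has rank at most $m$. It is strictly diagonally dominant if $3\eps4^{nD}\le1$. Therefore $m\ge\lfloor\frac1n\log_4\frac1{3\eps}\rfloor^n$ for $\eps\le\frac13$. In particular, no finite $m$ works for $\eps=0$.

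\subsection{A non-analytic model}
Let $h(z;x)=\varphi(z_1-(z_2-x)^2)$ on $[0,1]^2\times[0,1]$, where $\varphi(t)=0$ for $t\le0$ and $\varphi$ is strictly increasing for $t\ge0$. Examples are the ReLU and the $C^\infty$ function equal to $e^{-1/t}$ for $t>0$. With $y_k=0$, choose inputs such that $J_N$ is positive exactly on $N\ge2$ intervals with disjoint closures. Under~\eqref{eq:main}, $\hat J_N$ has the same zeros. A term of~\eqref{eq:Jhat} with $\tilde y_j\ne0$ has finitely many zeros, so all $\tilde y_j$ vanish. Each term is then positive on at most one interval, and $m\ge N$. Hence smoothness cannot replace analyticity in Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:end}
For analytic models on compact boxes, the least-squares cost can be propagated forever, with any prescribed relative accuracy, by a deterministic filter of fixed dimension. One such filter serves all nonnegative regularizers. For well-specified scalar data, fixed memory also gives the optimal regret order among estimators that never exceed the true penalty. Explicit dimensions for given network architectures, efficient implementations, random-walk parameters and models with hidden states remain open.

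\appendix
\section{Proof of Lemma~\ref{lem:div}}\label{app:div}
We use the following facts on the ring of real convergent power series~\cite{Ruiz}. The ring is Noetherian and local, so $\bigcap_j(\mathfrak b+\mathfrak x^j)=\mathfrak b$ for any ideal $\mathfrak b$ and proper ideal $\mathfrak x$ (Krull). Suppose that a series $U$ has finite vanishing order $o$ along the axis of one variable. Then every series is a multiple of $U$ plus a polynomial of degree less than $o$ in that variable (Weierstrass division). Moreover, $U$ is a unit times a monic polynomial of degree $o$ in that variable (Weierstrass preparation). The coefficients of these polynomials are convergent series in the other variables.

Let $F_1$ be a component of least order $r$, and put $\bar x=(x_1,\dots,x_r)$. By compactness it suffices to construct $X'$ as a neighborhood in $X$ of a given point, which we translate to $0$.

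\emph{Normalization.} This step follows the finiteness argument of Denef and van den Dries~\cite{DD}. Near $(t_0,0)$, with $t_0\in T$, expand $F_1=\sum_i\varphi_i(t)\bar x^i$ over multi-indices $i$. For some $D$, the germs $\varphi_i$ with $|i|\le D$ generate an ideal $\mathfrak a$ containing all the $\varphi_i$. Let $\mathfrak x=(x_1,\dots,x_r)$. The difference $F_1-\sum_{|i|\le D}\varphi_i\bar x^i$ lies in $\mathfrak a\mathfrak x^{D+1}+\mathfrak x^j$ for every $j$, hence in $\mathfrak a\mathfrak x^{D+1}$. Thus, near $(t_0,0)$,
\[
F_1=\sum_{|i|\le D}\varphi_i(t)\big(\bar x^i+H_i(t,\bar x)\big),\qquad H_i\in\mathfrak x^{D+1}.
\]
Put $\nu(t)=\norm{(\varphi_i(t))_{|i|\le D}}$. For a unit vector $u$, put $U((t,u),\bar x)=\sum u_i(\bar x^i+H_i(t,\bar x))$. Its Taylor polynomial of degree $D$ in $\bar x$ is nonzero. Cover $T$ by finitely many closed balls on which such representations hold, and assign each $t$ to the first ball containing it. We obtain
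\begin{equation}\label{eq:norm}
F_1(t,\bar x)=\nu(t)\,U(s(t),\bar x)
\end{equation}
for all $t\in T$ and all $\bar x$ in a fixed neighborhood of $0$. Here $\nu$ is bounded, $s(t)$ lies in a compact semialgebraic set $\Sigma$, $U$ is analytic, and no germ $U(s,\cdot)$ is zero.

\emph{Division.} Fix $s_0\in\Sigma$. After a linear change of $\bar x$, the germ $U(s_0,\cdot)$ has finite order $o$ along the $x_r$-axis. This change preserves the orders of all components, since $r$ is least. If $r=0$, then $U=\pm1$ and we take $o=0$. For each $s_0'\in\Sigma$, Weierstrass division gives, near $(s_0',s_0,0)$,
\[
U(s',\bar x)=\bar Q(s',s,\bar x)\,U(s,\bar x)+\sum_{j<o}\rho_j(s',s,x_1,\dots,x_{r-1})\,x_r^j .
\]
Cover $\Sigma$ by finitely many closed balls in the variable $s'$, and take a closed ball about $s_0$ on which all the corresponding identities hold. Finitely many of the latter balls, indexed by $\chi$, cover $\Sigma$. Only finitely many identities are involved. There is therefore a complex polydisc about $0$ on which they all hold and all the functions $\bar Q(s',s,\cdot)$ are holomorphic and bounded by some $C_0\ge1$. Let $X'$ be the intersection of $X$ with the closed real cube of half its radius.

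For $G=cF(t,\cdot)$ with $\nu(G)>0$, let $\chi(G)$ be the first ball containing $s(t)$. For $w=c'F(t',\cdot)$ put
\[
Q=\frac{c'\nu(t')}{c\,\nu(t)}\,\bar Q(s(t'),s(t),\cdot).
\]
Let $w'$ have the components $c'\nu(t')\rho_j$ for $j<o$, followed by $w_j-QG_j$ for $j\ge2$. Let $L_\chi$ combine the first $o$ components with the coefficients $1,x_r,\dots,x_r^{o-1}$ and copy the others. Then~\eqref{eq:div} holds.

The vector $w'$ is a linear combination of three functions that are analytic in $(t,t',s,s',x)$, so it is a member of a fixed family $\cF_\chi$. Its new components have order $r-1$. The other components keep their orders, because $Q$ depends only on $\bar x$. One component of order $r$ has disappeared, so the type is smaller.

By Cauchy's estimates, the Taylor polynomial of $\bar Q$ of degree $O(\log(1/\eta))$ in each variable has error at most $\eta$ on $X'$. This gives $\phi$ and $\beta$. If $\nu(w)=0$, the first component of $w$ vanishes on $X'$, and we let $\cF_{\chi(0)}$ be $F$ with that component removed. All choices above can be made tame.\eop

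\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Call a quantity \emph{small} if it is at most $C(l+\log(1/\eps))^\kappa$, with $C$ and $\kappa$ depending only on the family. The substance of the next proposition is part (c). Parts (a) and (b) are static tools that it needs.

\begin{proposition}\label{prop:ind}
For every family, every $l\ge0$ and every $\eps\in(0,\frac12]$, the following hold.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is $M(\delta)$ such that any finite list of members splits into at most $M(\delta)$ classes, within each of which $|v^T(w_i-w_j)(x)|\le\delta\max_k|v^Tw_k(x)|$ for all $v,x$.
\item[(b)] For each list $\cL$ there is a small number of linear equations in weights $\varpi_i$, satisfied by $\varpi_i\equiv1$, with this property. For each solution $\varpi\ge0$, the list $\cL_\varpi$ of the items $\sqrt{\varpi_i}(b_i,w_i)$ satisfies $|e_{\cL_\varpi}-e_\cL|\le\eps d_\cL$.
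\item[(c)] There is a filter of accuracy $\eps$ whose state has small dimension.
\end{enumerate}
\end{proposition}

We first record a consequence of (a). Following~\cite{LS}, define the sensitivities $\sigma_i=\sup_{v,x}(v^Tw_i(x))^2/e^2$, where $e=e_\cL(0,v,x)$. Then
\begin{equation}\label{eq:sens}
\textstyle\sum_i\sigma_i\le S:=4M(1/4).
\end{equation}
To see this, apply (a) with $\delta=\frac14$ to the members $u_i=w_i/\sqrt{\sigma_i}$ with $\sigma_i>0$, which satisfy $|v^Tu_i|\le e$. In a given class, choose $i,v,x$ with $|v^Tu_i(x)|\ge\frac34e>0$. All $j$ in that class have $|v^Tu_j(x)|\ge e/2$. Since $e^2=\sum_j\sigma_j(v^Tu_j(x))^2$, their sensitivities sum to at most $4$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:ind}.}
We use induction on the type. If $q=0$, then (a) is trivial, and (b) and (c) follow by preserving or storing $\sum_ib_ib_i^T$. Let $q\ge1$. It suffices to work on one set $X'$ of Lemma~\ref{lem:div}, because we can intersect the partitions, join the equations, and run the filters in parallel.

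\emph{Part (a).} Divide by a member $G$ of the list with largest size, or by $G=0$ if all sizes vanish. Each $Q_i$ is within $\eta$ of a bounded subset of a fixed finite-dimensional space of functions. The indices therefore split into boundedly many classes with $|Q_i-Q_j|\le3\eta$. Refine these classes using (a) for the remainders $w_i'$, with tolerance $\eta$. Within a class,
\[
|v^T(w_i-w_j)|\le3\eta|v^TG|+\eta\max_k|v^T(w_k-Q_kG)|\le(4+C_0)\,\eta\max_k|v^Tw_k| .
\]
Taking $\eta$ small enough proves (a), and hence~\eqref{eq:sens}.

\emph{Pivots.} Let $\mu=\mu(\cL)>0$. By~\eqref{eq:sens}, some $i$ with $\nu(w_i)>0$ has $\sigma_i\le S\nu(w_i)^2/\mu$. Then $G=\sqrt{\mu/S}\,w_i/\nu(w_i)$ satisfies~\eqref{eq:pivot}.

\emph{Effect of a division.} Let $\cL'$ be obtained by dividing a list $\cL$ by a member $G$, and put $\gamma=|v^TG(x)|\sqrt{\mu(\cL)}/\nu(G)$. Lemma~\ref{lem:div} and the triangle inequality give
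\begin{equation}\label{eq:lift}
|e_{\cL'}(\xi')-e_\cL(\xi)|\le\eta\gamma,\qquad d_{\cL'}(\xi')\le d_\cL(\xi)+(2C_0+1)\gamma .
\end{equation}
Consequently, any function $e'$ with $|e'-e_{\cL'}|\le\eta d_{\cL'}$ satisfies
\begin{equation}\label{eq:lift2}
|e'(\xi')-e_\cL(\xi)|\le\eta\big(d_\cL(\xi)+(2C_0+2)\gamma\big).
\end{equation}

\emph{Part (b).} Divide $\cL$ by its own pivot, so that $\gamma\le\sqrt S\,d_\cL$. Take the equations for $\cL'$ at accuracy $\eta$, and add the equation $\mu(\cL_\varpi)=\mu(\cL)$. Scaling~\eqref{eq:div} shows that the first bound in~\eqref{eq:lift} holds for $\cL_\varpi$ and $(\cL')_\varpi$, with the same $\gamma$. Together with~\eqref{eq:lift2}, this gives
\[
|e_{\cL_\varpi}-e_\cL|\le\eta\big(1+(2C_0+3)\sqrt S\big)d_\cL .
\]
We choose $\eta$ proportional to $\eps$. The vectors $(b,\beta)$ have dimension $l+O(\log^n(1/\eps))$, so the number of equations is small.

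By Carath\'eodory's theorem, some solution $\varpi\ge0$ has no more nonzero entries than there are equations. Hence every list has an approximation of small length and equal mass.

\emph{Part (c).} Run Algorithm~\ref{alg:1} with $\theta\le\frac1{25}$ and $\eta=\theta^2/((2C_0+2)\sqrt S)$. Let $m_0$ be the length bound just obtained for accuracy $\theta$. The working and archive filters exist by the induction hypothesis. We will use that $e=d$ when $a=0$ or $v=0$, and that
\begin{equation}\label{eq:split}
d(a,v,x)^2=d(a,0,x)^2+d(0,v,x)^2 .
\end{equation}

A phase ends with an item that triggers the else branch. Let $\cL_p$ list the items of phase $p$, including that last item. Let $\cB_p$ and $G_p$ be the block and pivot selected at its end, with $\cB_0=\emptyset$ and $G_0=0$. The items passed to the working filter in phase $p$ have total mass at most $\theta^{-2}\mu(\cB_{p-1})$. In particular, they have size zero when $p=1$, so division by $G_0$ is allowed. By~\eqref{eq:pivot}, their value of $\gamma$ is at most $\sqrt S\,\theta^{-1}d_{\cB_{p-1}}$. The last item is included exactly, so~\eqref{eq:lift2} gives
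\begin{equation}\label{eq:work}
|\tilde e-e_{\cL_p}|\le\theta\,(d_{\cL_p}+d_{\cB_{p-1}}).
\end{equation}

We next check that the selection of $\cB^+$ is feasible. Part (b) provides a list $\cB^\circ$ of length at most $m_0$ and mass $\mu(\cL_p)$ with $|e_{\cB^\circ}-e_{\cL_p}|\le\theta d_{\cL_p}$. By~\eqref{eq:split}, $d_{\cL_p}\le2d_{\cB^\circ}$. With~\eqref{eq:work}, this shows that $\cB^\circ$ meets the constraints. The constraints involve only stored quantities and the current item, so a tame selection finds a feasible list without access to $\cL_p$. Whichever list is selected satisfies
\begin{equation}\label{eq:block}
|e_{\cB_p}-e_{\cL_p}|\le5\theta\,(d_{\cL_p}+d_{\cB_p}+d_{\cB_{p-1}}).
\end{equation}

To define the output during an open phase $P$, select $\cB_P$ in the same way from $\tilde e(\xi)=\hat e_{\rm work}(\xi')$, without changing the state. Then~\eqref{eq:block} also holds for $p=P$. Set
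\[
\hat e(\xi)^2=e_{\cB_P}(\xi)^2+e_{\cB_{P-1}}(\xi)^2+\sum_\chi\hat e_\chi\big(a,L_\chi(x)^Tv,x\big)^2,
\]
where $\hat e_\chi$ is the output of archive $\chi$. We compare $\hat e$ with $e_\cL$, for the list $\cL$ of all items read, in three steps.

First, let $\mathcal U$ be the concatenation of $\cB_1,\dots,\cB_P$. Minkowski's inequality over $p$ turns~\eqref{eq:block} into
\[
|e_{\mathcal U}-e_\cL|\le5\theta\,(d_\cL+2d_{\mathcal U}).
\]
Setting $a=0$ or $v=0$ and using~\eqref{eq:split} and $\theta\le\frac1{25}$, we get $d_{\mathcal U}\le2d_\cL$. Hence $|e_{\mathcal U}-e_\cL|\le25\theta d_\cL$.

Second, obtain $\mathcal V$ from $\mathcal U$ by replacing each item $(b,w)$ of each block $\cB_{p-1}$, $p<P$, with $(b,w-QG_p)$. Since $\mu(\cB_{p-1})<\theta^2\mu(\cB_p)$, \eqref{eq:div} and~\eqref{eq:pivot} give
\[
\sum_{(b,w)\in\cB_{p-1}}\big(Q\,v^TG_p\big)^2\le C_0^2S\theta^2\,d_{\cB_p}^2 .
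\]
Summing over $p$ shows that $|e_{\mathcal V}-e_{\mathcal U}|$ and $|d_{\mathcal V}-d_{\mathcal U}|$ are both at most $C_0\sqrt S\,\theta d_{\mathcal U}\le2C_0\sqrt S\,\theta d_\cL$.

Third, the modified items are exactly the pairs $(b,L_\chi w')$ for which $(b,w')$ was passed to archive $\chi$. The archives have accuracy $\theta$, so $|\hat e-e_{\mathcal V}|\le\theta d_{\mathcal V}$.

Altogether,
\[
|\hat e-e_\cL|\le\big(27+4C_0\sqrt S\big)\,\theta\,d_\cL ,
\]
with a constant independent of $P$. We take $\theta=\eps/(27+4C_0\sqrt S)$. The state consists of one block, one pivot, one mass counter, one working filter and a fixed number of archives, so its dimension is small. All operations are tame.\eop

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Consider the scalar family $u_0-u^Th(z;x)$, with parameters $z\in Z$ and $(u_0,u)$ on the unit sphere. Its members are exactly the residuals of fake measurements. Take $l=0$ and $v=1$, so that $e=d$.

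Store $\Lambda_k=\prod_{i<k}\lambda_i$. At step $k$, pass the $n_y$ entries of $\Lambda_{k+1}^{-1/2}R_k^{-1/2}(y_k-h(z_k;\cdot))$ to a filter of accuracy $\theta=\eps/20$. By~\eqref{eq:J}, the list $\cL$ read before step $k$ satisfies $J_k=\Lambda_ke_\cL^2$.

Select, as a tame function of the state, a list $\cB$ of small length with $|e_\cB-\hat e|\le4\theta\hat e$ on $X$. One exists: part (b) and Carath\'eodory's theorem give a list with $|e_\cB-\hat e|\le2\theta e_\cL\le4\theta\hat e$. Let $\Psi$ return the members of $\cB$ scaled by $\sqrt{\Lambda_k}$, padded with zeros. Then
\[
(1-4\theta)^2(1-\theta)^2J_k\le\hat J_k\le(1+4\theta)^2(1+\theta)^2J_k,
\]
which implies~\eqref{eq:main}.\eop

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
We need one more tool, an analogue of the log-determinant inequality of linear least squares~\cite{LW}.

\begin{lemma}\label{lem:pot}
For each scalar family there is $C_1\ge1$ with the following property. Let $f_i=c_iF(t_i,\cdot)$ be finitely many members, let $\emptyset=I_0\subset\dots\subset I_P$ be sets of indices, and put $V_p=1+\sum_{i\in I_p}f_i^2$. Then
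\[
\sum_{p=1}^P\sup_X\Big(1-\frac{V_{p-1}}{V_p}\Big)\le C_1\log\Big(2+\sum_ic_i^2\Big).
\]
\end{lemma}
\pf We use induction on the number $n$ of variables. For $n=0$, the sum is at most $\log V_P$. Let $n\ge1$. The left-hand side is subadditive under finite covers of $X$ and under splitting the members into groups. Apply~\eqref{eq:norm} with $r=n$, Weierstrass preparation and compactness. After boundedly many such splittings and a linear change of coordinates, we may assume that
\[
f_i(x)=u_i(x)\,v(x)^Tw_i(x_1,\dots,x_{n-1}),\qquad1\le|u_i|\le2,\quad0<\norm{v}\le1 .
\]
Here $v$ is a constant multiple of $(1,x_n,\dots,x_n^{q-1})$, and $w_i$ is a member of a fixed family, with coefficient $c_i\nu(t_i)$.

Put $A_p=I+\sum_{i\in I_p}w_iw_i^T$. The eigenvalues of $A_p^{-1}A_{p-1}$ lie in $(0,1]$, so the least of them is at least their product. Hence
\[
1-\frac{V_{p-1}}{V_p}\le4\,\frac{v^T(A_p-A_{p-1})v}{v^TA_pv}\le4\Big(1-\frac{\det A_{p-1}}{\det A_p}\Big).
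\]
By the Cauchy--Binet formula, $\det A_p$ is $1$ plus the sum of the squared minors of all sizes of $[w_i]_{i\in I_p}$. These minors are members of a fixed scalar family in $n-1$ variables. Their squared coefficients sum to at most $(1+\sup\nu^2\sum_ic_i^2)^q$. The induction hypothesis completes the proof.\eop

Let $C_1$ and $S$ be the constants of Lemma~\ref{lem:pot} and~\eqref{eq:sens} for the family $\Delta(z;\cdot,\cdot)$ on $X\times X$, and put $m_1=8C_1S$.

\emph{Memory.} Apply Proposition~\ref{prop:ind}(a) to the functions $\Delta(\cdot\,;u,\hat x)$ on $Z$. Distinct points of $\cP$ cannot share a class, so $|\cP|\le M(\delta)$. The profiles of the channels of one phase are more than $\delta$ apart in $[-1,1]^{\cP}$. A phase therefore has at most $K_1=(1+2/\delta)^{M(\delta)}$ channels. This proves the claims on memory and model evaluations.

By maximality of $\cP$, each $x\in\cC$ has some $u\in\cP$ with $|\Delta(z;x,u)|\le\delta\bar\omega(z)$ for all $z$. Hence $\bar\omega\le2\omega$ and, whenever $\omega(z)>0$,
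\begin{equation}\label{eq:net}
\big|\Delta(z;x,\hat x)/\omega(z)-\pi_u(z)\big|\le2\delta .
\end{equation}

\emph{The true parameter is retained.} For channel $\ell$, let $W=\sum\omega(z_k)r_k$ over the samples it has received. By A2, the processes $\exp(\pm\delta W/\sigma^2-\delta^2A/(2\sigma^2))$ are supermartingales. By Ville's inequality, the probability that $|W|>\delta A$ at some time with $A\ge\Gamma_\ell$ is at most $\alpha/(2\ell^2)$. These probabilities sum to less than $\alpha$, and we exclude the corresponding events.

Suppose that $x^\star\in\cC$ in the current phase. By~\eqref{eq:net}, for each sample of a channel, $\Delta(z_k;x^\star,\hat x)/\omega(z_k)$ is within $5\delta$ of $\Delta(\bar z;x^\star,\hat x)/\omega(\bar z)$. When the channel ends the phase, $B/A$ is therefore within $6\delta$ of the latter number, so $x^\star$ satisfies the new constraint. By induction, $x^\star\in\cC$ at all times. Thus $g(x_k)\le g(x^\star)$ and $|\Delta(z_k;x_k,x^\star)|\le2\omega(z_k)$.

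\emph{Number of phases.} Suppose that $P$ phases end in the first $N$ steps, with $1\le P\le N$. Let $f_p$ be the function stored at the end of phase $p$. Let $\tilde V_p$ be $1$ plus the sum of the squares of the functions retained after that phase, with $\tilde V_0=1$. Put $\vartheta=(1-S/(m+1))^{-1}$, so that $\log\vartheta\le1/(4C_1)$.

By~\eqref{eq:sens}, the deletion rule ensures $\vartheta\tilde V_p\ge\tilde V_{p-1}+f_p^2$. By induction,
\[
\vartheta^p\tilde V_p\ge V_p:=1+\sum_{i\le p}\vartheta^{i-1}f_i^2 .
\]
In phase $p$, let $u\in\cP$ attain $\omega(\bar z)$ for the channel that ends the phase. Both $u$ and $\hat x$ lie in $\cC$. At the point $(u,\hat x)$ we therefore have $\tilde V_{p-1}\le1+4m=(6\delta)^{-2}=f_p^2$, and so $V_p\ge2V_{p-1}$ there. Each tolerance is at least $6\delta/N$. Lemma~\ref{lem:pot} gives
\[
\frac P2\le C_1\log\big(2+P\vartheta^P(4m+1)N^2\big)\le\frac P4+C_1\log\big(3(4m+1)N^3\big).
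\]
Hence $P\le4C_1\log(3(4m+1)N^3)$.

\emph{Regret.} At most $\bar\ell=(P+1)K_1=O(\log N)$ channels are opened. Each accumulates $A\le\Gamma_{\bar\ell}+\max\Delta^2$, and the skipped samples have $\sum\omega(z_k)^2\le\pi^2/6$. Therefore
\[
E(N)\le\frac{2\pi^2}{3}+4\bar\ell\,\Big(\frac{2\sigma^2}{\delta^2}\log\frac{4\bar\ell^{\,2}}{\alpha}+\max\Delta^2\Big),
\]
which is the stated bound for a suitable $K$.\eop

\end{document}
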